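# Piecewise Linear Decision Rules for the E Model: A Proof without Duality, and Its Limits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Charnes and Kirby state that each optimal decision rule of the $n$-period E model is piecewise linear in the current fractile points and the earlier decisions. Their argument optimizes at one sample point at a time. In that sense the theorem is proved here for every $n$, at every point where the program is consistent and bounded. The proof quotes no theorem of linear programming and also yields continuity. For rules that may use only past observations the statement is known to be false from three periods on. It is proved for such rules when the fractile points from period 3 onward take finitely many values, an optimum exists, and a moment condition holds. Two examples show that the finiteness assumption cannot be dropped.

## 1. INTRODUCTION

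The subject of this paper is Theorem 2 of Charnes and Kirby.¹ It is convenient to begin with the deterministic problem

maximize
$$g^Tz$$
subject to
$$Mz=r,\qquad z\ge 0. \tag{1}$$

Suppose that this problem is bounded and that ties are broken lexicographically. Then any nonnegative vector that vanishes wherever an optimum vanishes is itself the optimum for its own right-hand side, because an improvement of it would also improve the first optimum. Piecewise linearity follows at once. Applying this observation to all the remaining periods together removes the dual programs, the backward induction, and the comparison of pieces used in Ref 1.

The theorem has two readings, and they must be kept apart.

In the first, the sample point is held fixed, and the rule for period $j$ may depend on it. This is what the proof in Section 9 of Ref 1 addresses. It is obtained in full as Theorem 1 below. Sections 4 and 5 contain the whole proof.

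In the second, the rule may use only the observations made before period $j$, as assumption f of Ref 1 requires. Maximizers found at separate sample points need not meet this requirement. **In this reading the unrestricted theorem is false, and no proof of it is claimed.** Theorem 2 proves it when the fractile points from period 3 onward take finitely many values, given an optimum and a moment condition. Section 7 shows what happens otherwise.

## 2. EARLIER WORK ON PIECEWISE LINEAR RULES

The closest work is that of Walkup and Wets.² They showed that two-stage programs with random right-hand sides have continuous piecewise linear optimal rules, and they gave a three-stage counterexample. The failure of the second reading is therefore their discovery. Garstka and Wets³ survey such results, and Eisner, Kaplan, and Soden⁴ examine the admissible classes for the E model.

The conclusion of Lemma 1 below is contained in the basis decomposition theorem of Walkup and Wets.⁵ The usual short argument takes a basis that is both primal and dual feasible and notes that it stays optimal while it stays feasible. The existence of such a basis rests on duality or on the termination of the simplex method, and continuity requires a further argument when there are ties. Bertsimas et al.⁶ give a proof by bases and another by Fourier–Motzkin elimination. Lahiri⁷ derives the support property of Section 1, without tie-breaking, from complementary slackness.

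The proof given here needs none of this machinery, although its ingredients are classical. Its first step is the familiar reduction to basic solutions. Lexicographic tie-breaking goes back to Dantzig, Orden, and Wolfe,⁸ and Jones, Kerrigan, and Maciejowski⁹ used it to obtain continuous parametric solutions. The second step is the real analogue of the fact that divisors of standard monomials are standard.¹⁰ The saving comes from letting this one step replace both duality and the continuity argument.

The nearest result to Theorem 2 is due to Forcier, Gaubert, and Leclère.¹¹ Using chamber complexes, they obtain polyhedral value functions for stagewise independent problems with general costs and finitely supported constraint data. The proof below uses neither value functions nor independence. It combines linear elimination, in the manner of Ferrante and Rackoff,¹² with randomized rounding.¹³

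## 3. THE $n$-PERIOD MODEL

The theorem concerns problem 13 of Ref 1:

maximize
$$E\sum_{j=1}^n c_j^TX_j$$
subject to
$$\sum_{i=1}^{j}A_{ji}X_i\le q_j,\qquad X_j\ge0,\qquad j=1,\dots,n. \tag{2}$$

The data are as follows.

(a) The matrices $A_{ji}$ are constant.

(b) The random vectors $b_j,c_j$ are observed at the end of period $j$. The *history* available in period $j$ is $h_j=(b_1,c_1,\dots,b_{j-1},c_{j-1})$.

(c) The vector $q_j=\bar F_j^{-1}(1-\bar\alpha_j)$ of conditional fractile points is finite. Its $k$th component is
$$\max\{v:\ P(b_{jk}<v\mid h_j)\le 1-\bar\alpha_{jk}\}.$$

Thus $q_j$ is a function of $h_j$, and $q_1$ is constant. The proofs use no other property of the fractile points. The stacked vectors $(c_1,\dots,c_n)$ and $(X_1,\dots,X_n)$ are written $c$ and $X$.

## 4. A LEMMA ON LINEAR PROGRAMS

A function is called *continuous piecewise linear* if its domain is a finite union of closed polyhedra on each of which it is affine. Such a function is indeed continuous, since the pieces are closed and finite in number. The *support* of a vector is the set of indices of its nonzero entries.

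**Lemma 1.** Suppose that $g^Td\le0$ whenever $Md=0$ and $d\ge0$. Then problem 1 has an optimal solution $z(r)$ that is a continuous piecewise linear function on the set of all $r$ for which the problem is consistent.

**Proof.** Write $d\succ0$ if the first nonzero entry of $(g^Td,-d_1,-d_2,\dots)$ is positive, and call $w$ *better* than $z$ if $w-z\succ0$. This is a total order. By hypothesis, every $d\succ0$ with $Md=0$ has a negative entry.

*A best feasible point exists.* Let $z$ be feasible, and suppose that the columns of $M$ on its support are dependent. Then some $d\ne0$ with $Md=0$ vanishes off that support, and its sign can be chosen so that $d\succ0$. Moving from $z$ along $d$ until an entry reaches zero gives a better feasible point with smaller support. Hence only feasible points with independent columns need be compared, and there is at most one of these for each support. The best of them, $z(r)$, is the best feasible point, and in particular it is optimal.

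*The best point is piecewise linear.* Let $S$ be the support of $z(r)$, and let $y\ge0$ vanish off $S$. Then
$$z(My)=y. \tag{3}$$
Otherwise $d=z(My)-y$ would satisfy $d\succ0$ and $Md=0$, and would be nonnegative off $S$. For small $\varepsilon>0$ the point $z(r)+\varepsilon d$ would then be feasible and better than $z(r)$.

The columns in $S$ are independent, so Eq 3 says that $z(\cdot)$ is linear on the closed simplicial cone that they generate. This cone contains $r$, and there are only finitely many sets $S$. ∎

## 5. OPTIMAL RULES AT A SAMPLE POINT

As in Ref 1, only sample points with consistent constraints and a finite optimum are considered. No assumption of rank, nondegeneracy, or uniqueness is made.

### Theorem 1

Fix a sample point at which the constraints of problem 2 are consistent and $c^TX$ is bounded above on them. For each $j$, hold $c$ and $q_{j+1},\dots,q_n$ at their values at this point. Then there is a continuous piecewise linear function
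$$X_j=H_j(q_j,X_1,\dots,X_{j-1}),$$
defined wherever the constraints of periods $j,\dots,n$ can be met, that gives the first decision of an optimal plan for those periods. Used in succession, $H_1,\dots,H_n$ maximize $c^TX$ at the sample point.

**Proof.** With slack variables added, the program for periods $j,\dots,n$ has the form of problem 1. Its right-hand side has the blocks
$$r_k=q_k-\sum_{i<j}A_{ki}X_i,\qquad k=j,\dots,n.$$
The hypothesis of Lemma 1 holds. Otherwise large multiples of a violating $d$, added to periods $j,\dots,n$ of a feasible plan for the sample point, would make $c^TX$ unbounded.

Let $H_j$ be the $X_j$ block of $z(r)$. It is continuous piecewise linear because $r$ is affine in $(q_j,X_1,\dots,X_{j-1})$. Each $H_j$ leaves an optimal completion available, so their successive use is optimal. ∎

Substituting the earlier rules into $H_j$ gives Corollary 1 of Ref 1 in the same sense. Moreover, by Eq 3, the linear parts of all the pieces come from one finite list determined by the $A_{ji}$ alone.

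## 6. ADMISSIBLE RULES WHEN THE LATER FRACTILES HAVE FINITELY MANY VALUES

The function $H_j$ may depend on data not yet observed in period $j$. To exclude this, call $X$ *admissible* if each $X_j$ is a measurable function of $h_j$, the constraints of problem 2 hold almost surely, and $E(|c|\,|X|)<\infty$.

An admissible rule is called *piecewise linear* if, for each $j$, almost surely
$$X_j=L(q_j,X_1,\dots,X_{j-1}),$$
where $L$ is selected by $h_j$ from a fixed finite list of affine maps. The selection has to be allowed to depend on $h_j$, since the history carries information about the costs.

### Theorem 2

Assume that each of $q_3,\dots,q_n$ takes only finitely many values, which is no restriction when $n=2$. Assume that $E[\,|c|(1+|q_2|)\,]<\infty$ and that problem 2 has an optimal admissible rule. Then it has an optimal admissible rule that is piecewise linear.

**Proof.** An optimal rule $X$ will be written as an average of admissible rules, a positive fraction of which are piecewise linear. The constant $X_1$ is left unchanged. Put $p=(q_2,X_1)$, and list the scalar components of $X_2,\dots,X_n$ in time order as $x_1,\dots,x_N$.

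*Thresholds.* Let $\mathcal L_N$ consist of the following affine functions of $(p,\xi_1,\dots,\xi_N)$: the coordinates $\xi_k$, and the slacks of the constraints of periods $2,\dots,n$ at the decisions $\xi$. A slack of period $j\ge3$ is listed once for each value of $q_j$, so $\mathcal L_N$ is finite.

For $k=N,\dots,1$ proceed as follows. Each member of $\mathcal L_k$ that involves $\xi_k$ is a nonzero multiple of some $\xi_k-\rho(p,\xi_1,\dots,\xi_{k-1})$. Call these functions $\rho$ the *$k$-thresholds*; the zero function is among them. Let $\mathcal L_{k-1}$ consist of the members of $\mathcal L_k$ free of $\xi_k$, together with the differences $\rho-\rho'$ for all ordered pairs of $k$-thresholds. All these sets are finite and nonrandom. The argument $p$ is suppressed below.

*Rounding.* At each sample point let $\rho_k$ be the $k$-threshold whose value at $x$ is greatest among those not exceeding $x_k$. Let $\sigma_k$ be the one whose value is least among those exceeding $x_k$. Ties are settled by a fixed numbering. In the exceptional case that no threshold exceeds $x_k$, let $\sigma_k$ be $\rho_k$ plus the number $1+2(x_k-\rho_k(x))$. Then
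$$x_k=(1-t_k)\rho_k(x)+t_k\sigma_k(x) \tag{4}$$
defines $t_k\in[0,1)$, and $t_k<\tfrac12$ in the exceptional case.

For a fixed $u\in[0,1]^N$ define successively
$$y_k=\begin{cases}\sigma_k(y)&\text{if }u_k<t_k,\\ \rho_k(y)&\text{otherwise.}\end{cases}$$
Each $y_k$ is a measurable function of $(p,x_1,\dots,x_k)$, so it is known when $x_k$ is. Also $|y|\le C(1+|p|+|x|)$, with $C$ independent of $u$ and of the sample point.

*Feasibility.* It is shown by induction on $k$ that, for $\ell\in\mathcal L_k$,
$$\ell(x)\ge0\quad\text{implies}\quad\ell(y)\ge0 .$$
For $k=0$ the function $\ell$ depends on $p$ alone. Suppose the assertion holds for $k-1$. Then weak inequalities between $k$-thresholds at $x$ persist at $y$, so $\rho_k(y)\le y_k\le\sigma_k(y)$. For any $k$-threshold $\rho$ there are three cases.

- If $\rho(x)<x_k$, then $\rho(y)\le\rho_k(y)\le y_k$.
- If $\rho(x)>x_k$, then $\rho(y)\ge\sigma_k(y)\ge y_k$.
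- If $\rho(x)=x_k$, then $t_k=0$ and $y_k=\rho_k(y)=\rho(y)$.

This proves the assertion for $k$. Taking $k=N$ shows that $Y=(X_1,y)$ satisfies the constraints almost surely. With the bound on $|y|$, it follows that $Y$ is admissible for every $u$.

*Optimality.* The functions $\rho_k,\sigma_k$ are affine, and $y_1,\dots,y_{k-1}$ do not involve $u_k$. Hence Eq 4 gives $\int y_k\,du=x_k$ by induction on $k$. By Fubini's theorem,
$$\int_{[0,1]^N}E(c^TY)\,du=E(c^TX).$$
The integrand never exceeds the right-hand side, so $Y$ is optimal for almost every $u$.

Choose such a $u$ in $[\tfrac12,1]^N$. No exceptional $\sigma_k$ is then used, and each $y_k$ is given by a $k$-threshold. Substitution within period $j$ expresses $Y_j$ as one of finitely many affine functions of $(q_2,Y_1,\dots,Y_{j-1})$, selected by $h_j$. For $j\ge3$ these functions do not involve $q_2$. Indeed $q_2$ enters only through the slacks of period 2, and these pass unchanged through the elimination of the later periods. ∎

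**Corollary 1.** Under the assumptions of Theorem 2, if $q_2$ also takes finitely many values, then some optimal admissible rule takes finitely many values.

This follows by induction on $j$. With constant fractile points it gives the piecewise constant rules of Theorem 3 of Ref 1, subject to the existence and moment assumptions above.

## 7. EXAMPLES

Both examples have three periods and satisfy every assumption of Theorem 2 except that $q_3$ takes infinitely many values. All the $\bar\alpha_{jk}$ equal 1, so each fractile point is the lower end of a conditional support. The variables $U$ and $V$ are independent and uniform on $(0,1)$. The first constraint is $X_1\le b_1$ with $b_1=U$, which gives $q_1=0$ and $X_1=0$.

### Example 1

This example, in the spirit of Ref 2, has constant costs. Let $b_2=U+V$ and $b_3=(0,0,V,\sqrt V)$. Then $q_2=U$, and $q_3=b_3$ because $V$ is known in period 3. With $X_2=(x,y)$ and $X_3=(s,w)$, the problem is

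maximize
$$E(s+w)$$
subject to
$$x+y\le U,\quad s-x\le0,\quad w-y\le0,\quad s\le V,\quad w\le\sqrt V,\quad x,y,s,w\ge0 .$$

The best last decisions are $s=\min(x,V)$ and $w=\min(y,\sqrt V)$. Since $x$ and $y$ depend on $U$ alone, the expected return given $U$ is
$$x-\tfrac12x^2+y-\tfrac13y^3 .$$
On $[0,1]^2$ this is strictly concave and strictly increasing in each variable. Its unique maximizer under $x+y\le U$ satisfies $x+y=U$ and $x=y^2$. Every optimal admissible rule therefore has
$$y=\tfrac12\left(\sqrt{1+4q_2}-1\right)\quad\text{almost surely.}$$
This function of $q_2$ is strictly concave, so it meets any affine function in at most two points. Hence no optimal admissible rule is piecewise linear, even if countably many pieces are allowed.

### Example 2

Let $F$ be any distribution function on $[0,\infty)$ with finite mean and infinite support, and let $G$ be its quantile function. Take $b_2=V$ and $b_3=(0,G(V))$, so that $q_2=0$ and $q_3=b_3$. With $X_2=x$ and $X_3=s$, the problem is

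maximize
$$E\big(s-(1-U)x\big)$$
subject to
$$-x\le0,\quad s-x\le0,\quad s\le G(V),\quad x,s\ge0 .$$

With the best choice $s=\min(x,G(V))$, the expected return given $U$ is
$$\int_0^x\big(U-F(v)\big)\,dv .$$
For all but countably many values of $U$ its unique maximizer is $x=G(U)$. The optimal $X_2$ thus has distribution $F$. A piecewise linear rule would take only finitely many values, since $q_2$ and $X_1$ are constant.

Consequently Theorem 2 becomes false if even one component of $q_3$ is permitted to have such a distribution $F$, whether continuous or discrete.

## REFERENCES

1. A. Charnes and M. J. L. Kirby, "Optimal Decision Rules for the E Model of Chance-Constrained Programming," Research Analysis Corporation, McLean, Va.
2. D. W. Walkup and R. J.-B. Wets, "A Note on Decision Rules for Stochastic Programs," Mathematical Note 560, Boeing Scientific Research Laboratories, May 1968.
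3. S. J. Garstka and R. J.-B. Wets, "On Decision Rules in Stochastic Programming," *Math. Programming*, 7: 117–43 (1974).
4. M. J. Eisner, R. S. Kaplan, and J. V. Soden, "Admissible Decision Rules for the E-Model of Chance-Constrained Programming," *Mgt. Sci.*, 17 (5): 337–53 (1971).
5. D. W. Walkup and R. J.-B. Wets, "Lifting Projections of Convex Polyhedra," *Pacific J. Math.*, 28 (2): 465–75 (1969).
6. D. Bertsimas, S. C. M. ten Eikelder, D. den Hertog, and N. Trichakis, "Pareto Adaptive Robust Optimality via a Fourier-Motzkin Elimination Lens," arXiv:2012.04419, Lemma 3.
7. S. Lahiri, "The Non-Substitution Theorem, Uniqueness of Solution and Convex Combinations of Basic Optimal Solutions for Linear Optimization," arXiv:2408.14150, Theorem 1.
8. G. B. Dantzig, A. Orden, and P. Wolfe, "The Generalized Simplex Method for Minimizing a Linear Form under Linear Inequality Restraints," *Pacific J. Math.*, 5: 183–95 (1955).
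9. C. N. Jones, E. C. Kerrigan, and J. M. Maciejowski, "Lexicographic Perturbation for Multiparametric Linear Programming with Applications to Control," *Automatica*, 43: 1808–16 (2007).
10. B. Sturmfels, *Gröbner Bases and Convex Polytopes*, American Mathematical Society, Providence, R. I., 1996.
11. M. Forcier, S. Gaubert, and V. Leclère, "Exact Quantization of Multistage Stochastic Linear Problems," *SIAM J. Optim.*, 34 (2024).
12. J. Ferrante and C. Rackoff, "A Decision Procedure for the First Order Theory of Real Addition with Order," *SIAM J. Comput.*, 4: 69–76 (1975).
13. P. Raghavan and C. D. Thompson, "Randomized Rounding: A Technique for Provably Good Algorithms and Algorithmic Proofs," *Combinatorica*, 7: 365–74 (1987).
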